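\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ctX}{\widetilde{\mathcal{X}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\btX}{\widetilde{\mathbf{X}}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
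\newcommand{\btx}{\tilde{\mathbf{x}}}

\title{Deterministic Codes and Short Seeds for\\ Arbitrarily Varying Remote Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lossy compression of a finite-alphabet arbitrarily varying remote source. A jammer who knows the source sequence controls the channel that produces the encoder's observation and the decoder's side information. Budkuley, Dey, Jaggi and Prabhakaran showed that the rate distortion function of randomized codes is attained by an encoder that draws $2\log n$ private random bits at block length $n$. We remove the dependence on $n$. For every such source, $(7+o(1))\log(1/\epsilon)$ private bits bring both rate and distortion within $\epsilon$ of the randomized optimum, and there is a source that needs $\log(1/\epsilon)-O(1)$ bits. No random bits are needed if some source letter leaves the encoder's observation random under every jamming letter. Under the maximum distortion criterion, and for sources with at least three letters, this condition on the encoder's channel is also necessary if deterministic codes are to be optimal for every jammed side information channel and every distortion measure. Under the same criterion, we find a single-letter formula for the rate distortion function of deterministic codes when the side information is absent or is a function of the encoder's observation.
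\end{abstract}

\section{Introduction}\label{sec:intro}
In the arbitrarily varying remote source (AVRS) model of Budkuley, Dey and Prabhakaran~\cite{bdp}, neither terminal sees the independent and identically distributed (i.i.d.) source $\bX$. The source enters a memoryless channel $W_{Y,Z|X,J}$ together with a jamming sequence, chosen by an adversary who knows the code and all of $\bX$. The encoder sees the output $\bY$ and sends a message. From this message and the second output $\bZ$, the decoder must reproduce $\bX$ within a prescribed distortion, whatever the adversary does. We ask how much randomness a code needs in order to do this at the best possible rate.

Without the adversary, the model combines remote source coding~\cite{dt} with Wyner--Ziv coding~\cite{wz}. Versions of these two problems with unknown statistics were treated by Dembo and Weissman~\cite{dw} and by Watanabe and Kuzuoka~\cite{wk}. Adversaries who switch among sources appear in~\cite{berger,pcs}. For the AVRS, \cite{bdp} bounds the rate distortion function $R_r(D)$ of codes with unlimited shared randomness, and leaves deterministic coding open.

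The closest work to ours is that of Budkuley, Dey, Jaggi and Prabhakaran~\cite{bdjp}. Their main theorem states that $R_r(D)$ is attained with private randomness at the encoder alone. Their encoder picks one of $n^2$ deterministic codes, and so uses $2\log n$ random bits. We know of no smaller bound for this model. For comparison, a shared key of order $\log n$ bits is both necessary and sufficient to attain the randomized capacity of the binary channel with adversarial errors~\cite{langberg}. We strengthen the theorem of~\cite{bdjp} as follows; all alphabets are finite.
\begin{itemize}
\item A private seed of $O(\log(1/\epsilon))$ bits, independent of $n$, suffices to come within $\epsilon$ of $R_r(D)$ in rate and distortion. There is an AVRS for which this order is necessary (Theorem~\ref{thm:seed}).
\item Deterministic codes attain $R_r(D)$ unless the adversary can make $Y$ deterministic at every source letter. If it can, and the source has at least three letters, then some jammed side information channel and distortion measure make deterministic codes strictly worse under the maximum distortion criterion (Theorem~\ref{thm:det}).
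\item When $Z$ is constant or a function of $Y$, we determine the deterministic rate distortion function in single-letter form under the maximum distortion criterion (Theorem~\ref{thm:single}).
\end{itemize}

The main difficulty in the first result is that the bounds on $R_r(D)$ in~\cite{bdp,bdjp} do not match in general, so we must start from an unknown good code. Repeating a code of block length $k$ gives an error exponent, and hence a seed length, that depends on $k$. We have no control over $k$. We therefore convert any good code into one whose exponent is polynomial in $\epsilon$ and independent of $k$. The new decoder runs the old one on every sequence near its side information. It then chooses among the results using a small random sample of $\bY$.

Several ingredients are borrowed. Random permutations and the elimination of randomness are due to Ahlswede~\cite{ahl78,ahl80}, and were applied to Wyner--Ziv coding in~\cite{wk}. The blowing-up lemma~\cite{agk} was used to form decoding lists in~\cite{ad}, and to repair codes over a low-rate link in~\cite{kk}. The sufficient condition in Theorem~\ref{thm:det} is an analogue of Ahlswede's entropy positiveness condition for lossless coding~\cite{ahl80}, and its proof is a standard sampling argument. The lower bound on the seed uses the side information of Orlitsky's league problem~\cite{orlitsky} and the colouring viewpoint of Witsenhausen~\cite{wits}.

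Section~\ref{sec:setup} gives the notation and the model, and Section~\ref{sec:results} states the results. Sections~\ref{sec:seed}--\ref{sec:single} and the Appendix contain the proofs. Section~\ref{sec:concl} lists what remains open.

\section{Notation and Problem Setup}\label{sec:setup}
\subsection{Notation and Preliminaries}
Boldface letters denote sequences of length $n$. We write $\cP(\cX)$ for the set of distributions on $\cX$, $[P]_X$ for a marginal, $T_{\bx,\by}$ for a joint type, and $T_{\bx|\by}$ for a conditional type. Logarithms are to base $2$, $h$ is the binary entropy, $d_H$ is the Hamming distance, $\|\cdot\|$ is the $l_1$ norm, and $\langle P,g\rangle=\sum_aP(a)g(a)$. Conditional distributions given a null event are fixed arbitrarily. We use the usual counting bounds for types~\cite{ck}. For distributions $P,P'$ on a product set, the triangle inequality gives
\begin{equation}\label{eq:cond}
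\sum_aP(a)\,\|P(\cdot|a)-P'(\cdot|a)\|\le 2\|P-P'\|.
\end{equation}

\begin{lemma}[Hoffman~\cite{hoffman}]\label{lem:hoff}
For every real matrix $A$ there is a constant $C_A$ with the following property. If $Av=w$ has a solution $v\ge0$, then for every $u\ge0$ it has a solution $v\ge0$ with $\|u-v\|\le C_A\|Au-w\|$.
\end{lemma}

\begin{lemma}\label{lem:type}
If $T$ is the type of $\ell$ independent letters from an alphabet of size $a$, then $\bbP(\|T-\bbE T\|>t)\le 2^ae^{-\ell t^2/2}$.
\end{lemma}
This is Hoeffding's inequality~\cite{hoeffding} applied to each subset of the alphabet. We also need the blowing-up lemma for two different product measures.

\begin{lemma}\label{lem:blow}
Let $P=\prod_{i=1}^nP_i$ and $P'=\prod_{i=1}^nP_i'$, and let $P'(\cB)\ge1/2$. Then for $t>0$,
\[
P\Big(d_H(\cdot,\cB)>\tfrac12\textstyle\sum_i\|P_i-P_i'\|+\sqrt n+nt\Big)\le e^{-2nt^2}.
\]
\end{lemma}
\begin{IEEEproof}
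The function $g=d_H(\cdot,\cB)$ changes by at most $1$ when one coordinate changes. By McDiarmid's inequality~\cite{mcd}, under a product measure it deviates from its mean by $u$ or more in a given direction with probability at most $e^{-2u^2/n}$. Since $P'(g=0)\ge1/2$, we get $\bbE_{P'}g\le\sqrt n$. Coupling the coordinates optimally gives $\bbE_Pg\le\bbE_{P'}g+\frac12\sum_i\|P_i-P'_i\|$. Now apply the inequality under $P$.
\end{IEEEproof}

\subsection{The Problem Setup}
The model is that of~\cite{bdjp}. An AVRS consists of finite alphabets $\cX,\cJ,\cY,\cZ,\ctX$, a distribution $P_X>0$, a memoryless channel $W_{Y,Z|X,J}$, and a distortion measure $d:\cX\times\ctX\to[0,\infty)$, extended to sequences by averaging. Outside the examples we scale $d$ so that $d\le1$. This affects only the constant $C_0$ in Theorem~\ref{thm:seed}. We call $s=(x,j)\in\cS:=\cX\times\cJ$ a \emph{state}.

A \emph{deterministic} $(n,R)$ code has an encoder $\psi$ that maps $\cY^n$ into a set of at most $2^{nR}$ messages, and a decoder $\phi$ that maps a message and $\bz$ into $\ctX^n$. A \emph{randomized} code is a random deterministic code whose realization is hidden from the adversary. In a \emph{code with a stochastic encoder}, the message is drawn from a distribution $\Psi(\cdot|\by)$ and the decoder is deterministic. Such a code has a \emph{$b$-bit seed} if the message is a function of $\by$ and of $b$ fair bits seen only by the encoder.

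Let $D(\bs)$ be the expected distortion of a code when the state sequence is $\bs=(\bx,\bj)$. Fix $\delta_0=\delta_0(n)$ with $\delta_0\to0$ and $\sqrt n\,\delta_0\to\infty$. Call $\bx$ \emph{typical} if $\|T_\bx-P_X\|_\infty\le\delta_0$, and let $\cS^{(n)}$ be the set of $\bs$ whose $\bx$ is typical. The \emph{maximum} and \emph{average} distortions are
\[
D^{(n)}=\max_{\bs\in\cS^{(n)}}D(\bs),\qquad \bar D^{(n)}=\bbE\Big[\max_{\bj}D(\bX,\bj)\Big].
\]
By linearity these also cover randomized jamming. Since $\bX$ is typical with probability tending to one, $\bar D^{(n)}\le D^{(n)}+o(1)$.

A rate $R$ is achievable at distortion $D$ by a class of codes if, for every $\epsilon>0$ and all large $n$, the class contains an $(n,R)$ code with $D^{(n)}\le D+\epsilon$. The infimum of such rates, with $\inf\emptyset=\infty$, is denoted by $R_r(D)$, $R_s(D)$, $R^{[b]}(D)$ and $R_d(D)$ for randomized codes, stochastic encoders, $b$-bit seeds and deterministic codes, respectively. Here $b$ is a fixed integer. Clearly
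\[
R_r(D)\le R_s(D)\le R^{[b]}(D)\le R^{[0]}(D)=R_d(D).
\]

For $q\in\cP(\cS)$, let $qW$ be the resulting law of $(S,Y,Z)$, and put $p_q=[qW]_{Y,Z}$ and $\mu_q=[qW]_Y$. Define
\[
\Gamma=\{q:[q]_X=P_X\},\qquad \Gamma(\mu)=\{q\in\Gamma:\mu_q=\mu\},\qquad \cA=\{\mu_q:q\in\Gamma\}.
\]
In the examples we use the upper bound of~\cite[Theorem~1]{bdjp}. It says that if $U$ is generated from $Y$ by a fixed channel, and $\zeta$ satisfies $\bbE\,d(X,\zeta(U,Z))\le D$ for every $q\in\Gamma$, then
\begin{equation}\label{eq:known}
R_r(D)\le\max_{q\in\Gamma}I(U;Y|Z).
\end{equation}

\section{The Main Results}\label{sec:results}
\begin{theorem}\label{thm:seed}
(a) For every AVRS there is a constant $C_0$ such that, for all $D\ge0$ and $0<\epsilon\le1/4$,
\[
R^{[b]}(D+\epsilon)\le R_r(D)+\epsilon\qquad\text{whenever}\qquad b\ge7\log\frac1\epsilon+2\log\log\frac1\epsilon+C_0 .
\]
(b) Let $X=Y$ be uniform on three letters, let $\cJ=\ctX=\cX$, let $Z$ be the unordered set $\{X,J\}$, and let $d$ be the Hamming distortion. If $0<\epsilon<1/10$ and $R^{[b]}(\epsilon)\le R_r(0)+\epsilon$, then $b\ge\log(1/\epsilon)-\log40$.
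\end{theorem}
By part (a), seeds of any lengths $b_n\to\infty$, however slowly growing, attain $R_r(D)$ exactly. The choice $b_n=\lceil2\log n\rceil$ recovers the equality $R_s=R_r$ of~\cite{bdjp}. By part (b), a bounded seed does not always attain $R_r(D)$.

We next consider $b=0$. Call a state $s$ \emph{silent} if $W_{Y|X,J}(f(s)|s)=1$ for some letter $f(s)$, and let $\cS_0$ be the set of silent states. Call $W_{Y|X,J}$ \emph{silenceable} if for every $x$ there is a $j$ with $(x,j)\in\cS_0$. An \emph{extension} of $(P_X,W_{Y|X,J})$ is an AVRS with source $P_X$ and jamming input $(J,J')$, in which the law of $Y$ given $(X,J,J')$ is $W_{Y|X,J}$. The alphabet of $J'$, the side information and the distortion measure of an extension are arbitrary.

\begin{theorem}\label{thm:det}
(a) If $W_{Y|X,J}$ is not silenceable, then $R_d(D)=R_r(D)$ for all $D$.

(b) If $W_{Y|X,J}$ is silenceable and $|\cX|\ge3$, then some extension has $R_d(D)>R_r(D)$ for some $D$.

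Thus, for $|\cX|\ge3$, the equality $R_d=R_r$ holds in every extension if and only if $W_{Y|X,J}$ is not silenceable.
\end{theorem}

Our last result covers silenceable channels as well. For $\mu\in\cA$ and a channel $V$ from $\cY$ to $\ctX$, let
\[
d_1(\mu,V)=\max_{q\in\Gamma(\mu)}\sum_{x,j,y,\tx}q(x,j)W_{Y|X,J}(y|x,j)V(\tx|y)d(x,\tx).
\]
This is the worst distortion over memoryless strategies consistent with $\mu$; compare~\cite{dw}. Also let
\begin{equation}\label{eq:d0}
d_0(\mu,V)=\max\big\{\bbE\,d(X,\tX):\ S=(X,J)\in\cS_0,\ X\sim P_X,\ (f(S),\tX)\sim\mu V\big\}.
\end{equation}
The maximum is over all joint laws of $(S,\tX)$, with no Markov condition. It describes an adversary who uses silent states and can therefore predict the reconstruction.

Let $\cA_0$ be the compact set of all $\mu_q$ with $q\in\Gamma$ supported on $\cS_0$. If $\mu\notin\cA_0$, the constraints in~\eqref{eq:d0} are infeasible and we set $d_0=0$. If $\mu\in\cA_0$, they are feasible for every $V$. The function $d_0(\mu,\cdot)$ is concave, and it is continuous by Lemma~\ref{lem:hoff}.

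\begin{theorem}\label{thm:single}
Suppose that $Z=g(Y)$ for a function $g$, possibly constant. Then for $D\ge0$,
\[
R_d(D)=\sup_{\mu\in\cA}F(\mu,D),\qquad F(\mu,D):=\min\ \max_{1\le t\le L}I_{\mu V_t}(Y;\tX|Z).
\]
Here $L=|\cY||\ctX|$, $\min\emptyset=\infty$, and the minimum is over probability vectors $(\lambda_1,\dots,\lambda_L)$ and channels $V_1,\dots,V_L$ such that
\[
d_0(\mu,V_t)\le D\ \text{ for all }t,\qquad d_1\Big(\mu,\sum_t\lambda_tV_t\Big)\le D.
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:seed} and~\ref{thm:det}(a) also hold under the average criterion used in~\cite{bdp}. The proof of Theorem~\ref{thm:seed}(a) starts from a code with small average distortion and produces one with small maximum distortion. Hence $R_r$ is the same under both criteria. The lower bound is proved for the average distortion. It also shows that the gap between $R_d$ and $R_r$ can be arbitrarily large under either criterion. With $m\ge3$ letters in the example of Theorem~\ref{thm:seed}(b), we have $R_d(0)=\log m$ and $R_r(0)\le1$.
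\end{remark}

\begin{remark}\label{rem:graph}
Extending Theorem~\ref{thm:single} to general side information would solve a zero-error problem. Let $G$ be a graph on $\cX=\cJ=\ctX$. Take $Y=X$ and the Hamming distortion, and let $Z=\{X,J\}$ if $J$ is adjacent to $X$ and $Z=\{X\}$ otherwise. Let $\chi_n$ be the chromatic number of the $n$th strong power of $G$ restricted to typical sequences. A proper colouring is a code with $D^{(n)}=0$. Conversely, if $D^{(n)}\le\epsilon$, then adjacent typical sequences with the same message are within distance $2\epsilon n$. Greedy colouring then refines the messages to a proper colouring, at a rate cost that vanishes with $\epsilon$. So $R_d(0)=\limsup_n\frac1n\log\chi_n$. This is a form of the complementary graph entropy~\cite{kl}, for which we know of no single-letter formula.
\end{remark}

\section{Proof of Theorem~\ref{thm:seed}}\label{sec:seed}
\subsection{Achievability}
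We may assume $R_r(D)<\infty$. Fix $R>R_r(D)$ and $0<\beta\le1/2$, and put
\[
\delta=\frac{c\,\beta^3}{\log(1/\beta)}.
\]
The constants $c,C_1,C_2$ are chosen in the Appendix and depend only on the AVRS. We first build a code with a little shared randomness for i.i.d.\ states. We then pass to arbitrary states and a short seed.

\emph{Code construction:}
\begin{itemize}
\item Choose a randomized $(k,R)$ code with $\bar D^{(k)}\le D+\beta$. For $p\in\cP(\cY\times\cZ)$, let $M_p$ be the expected joint type of the encoder input, the side information and the reconstruction, when this code is run on $k$ i.i.d.\ pairs with law $p$. The $(Y,Z)$-marginal of $M_p$ is $p$. For $q\in\cP(\cS)$, define
\[
e_q(y,z,\tx)=\bbE_{qW}[d(X,\tx)\,|\,Y=y,Z=z].
\]
Under i.i.d.\ states, $X_i$ is conditionally independent of the reconstruction given $(Y_i,Z_i)$. Hence
\begin{equation}\label{eq:base}
\langle M_{p_q},e_q\rangle\le D+\beta\qquad\text{for all }q\in\Gamma.
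\end{equation}
\item Choose a finite $\delta$-net $\cA^*\subseteq\cA$. For each $\mu\in\cA^*$, choose a finite $\delta$-net $\Gamma^*(\mu)\subseteq\Gamma(\mu)$. Let $\Gamma^*$ be the union of the sets $\Gamma^*(\mu)$.
\item Apply independent copies of the code to $\lfloor n/k\rfloor$ blocks, and output a fixed letter in the remaining positions. Under $p_q^n$, the joint type of $(\bY,\bZ,\btX)$ tends to $M_{p_q}$ in probability. Since $\Gamma^*$ is finite, for all large $n$ some realization $(\psi,\phi)$ satisfies
\[
\sum_{q\in\Gamma^*}p_q^n(\cG_q^c)\le\frac14,\qquad \cG_q:=\big\{(\by,\bz):\|T_{\by,\bz,\phi(\psi(\by),\bz)}-M_{p_q}\|\le\delta\big\}.
\]
Fix this deterministic $(n,R)$ code.
\item For $\mu\in\cA^*$, let $\cB_\mu$ be the set of $\by'$ such that, for every $q\in\Gamma^*(\mu)$, the measure $\prod_ip_q(\cdot|y_i')$ gives probability at least $1/2$ to $\{\bz':(\by',\bz')\in\cG_q\}$. By Markov's inequality, $\mu^n(\cB_\mu)\ge1/2$.
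\item The terminals share a sample $\Lambda$ of $\ell=\lceil\beta n\rceil$ positions, drawn independently and uniformly from $\{1,\dots,n\}$.
\end{itemize}

\emph{Encoder operations:}
\begin{itemize}
\item The encoder finds a point $\mu\in\cA^*$ nearest to $T_\by$, and a sequence $\by'\in\cB_\mu$ nearest to $\by$ in Hamming distance. Ties are broken by fixed rules.
\item It sends $m=\psi(\by')$ and the $\ell$ sampled letters of $\by$. The rate is at most $R+\beta\log|\cY|+o(1)$.
\end{itemize}

\emph{Decoder operations:}
\begin{itemize}
\item The decoder forms the list $\cL=\{\phi(m,\bz'):d_H(\bz,\bz')\le C_1\delta n\}$.
\item For each $\btx\in\cL$, it computes the joint type $\hat T(\btx)$ of $(\by,\bz,\btx)$ on the sample. It outputs a member of $\cL$ that minimizes $\min_{q\in\Gamma^*}\|\hat T(\btx)-M_{p_q}\|$.
\end{itemize}

\emph{Maximum distortion analysis:}
The next lemma is proved in the Appendix. Its exponent does not involve $k$.

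\begin{lemma}\label{lem:exp}
There is a number $\kappa$, independent of $n$, such that the following holds for all large $n$. For every $r\in\cP(\cS)$ with $\|[r]_X-P_X\|\le\delta$, if $\bS\sim r^n$, then
\[
\bbP\big(d(\bX,\btX)>D+C_2\beta\big)\le\kappa\,e^{-n\delta^2/2}.
\]
\end{lemma}

Let $\omega=(\pi,\Lambda)$, where $\pi$ is an independent uniform permutation of the positions. The deterministic code indexed by $\omega$ permutes $\by$ and $\bz$ by $\pi$, applies the code above with sample $\Lambda$, and undoes the permutation on the output. Let $\varepsilon(\bs,\omega)$ be the probability that its distortion exceeds $D+C_2\beta$ when the state sequence is $\bs$.

Fix $\bs\in\cS^{(n)}$ and put $r=T_\bs$. For large $n$, Lemma~\ref{lem:exp} applies to $r$. The permuted state sequence is uniform on the type class of $r$, and this class has $r^n$-probability at least $(n+1)^{-|\cS|}$. Since the channel is memoryless,
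\[
\bbE_\omega\,\varepsilon(\bs,\omega)\le(n+1)^{|\cS|}\kappa\,e^{-n\delta^2/2}.
\]
Call $\omega$ \emph{bad for $\bs$} if $\varepsilon(\bs,\omega)>\beta$. By Markov's inequality, this has probability at most $e^{-n\delta^2/4}$ for large $n$, uniformly in $\bs$.

Draw $K=2^b$ independent copies of $\omega$. The probability that, for some $\bs\in\cS^{(n)}$, at least $\beta K$ of them are bad is at most
\[
|\cS|^n\,2^K\,e^{-n\beta K\delta^2/4}.
\]
This tends to zero provided that
\begin{equation}\label{eq:K}
K>\frac{4\ln|\cS|}{\beta\delta^2}=\frac{4\ln|\cS|}{c^2}\,\beta^{-7}\log^2\frac1\beta.
\end{equation}
For large $n$, fix $K$ values of $\omega$ such that fewer than $\beta K$ are bad for each $\bs\in\cS^{(n)}$. The encoder uses its seed to pick one of them, and appends the seed to its message. The decoder is then deterministic, the rate is still at most $R+\beta\log|\cY|+o(1)$, and
\[
D^{(n)}\le D+(C_2+2)\beta.
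\]
Take $R=R_r(D)+\epsilon/2$ and $\beta=\epsilon/(C_2+2+4\log|\cY|)$. For a suitable $C_0$, the hypothesis on $b$ implies~\eqref{eq:K}. This proves part (a).

\subsection{The proof of the lower bound}
We prove a more general statement, which is used again in Section~\ref{sec:det}.

\begin{lemma}\label{lem:league}
Let $f$ map $\cX$ onto $\ctX$, and let $d(x,\tx)=\mathbf 1\{\tx\ne f(x)\}$. Suppose that for each $x\in\cX$ and $a\in\ctX$, some jamming letter produces $Y=f(x)$ and $Z=\{f(x),a\}$ with probability one. If $0<\alpha\le1/2$ and
\begin{equation}\label{eq:alpha}
R+h(\alpha)+\alpha\log|\ctX|<H(f(X)),
\end{equation}
then every $(n,R)$ code with a $b$-bit seed has $\bar D^{(n)}\ge\alpha2^{-b-1}-o(1)$. In particular, $R^{[b]}(0)\ge H(f(X))$ for every $b$.
\end{lemma}
\begin{IEEEproof}
The adversary uses only the jamming letters in the hypothesis, so $\bY=f(\bX)$. Let $m(\by)$ be the message sent when the seed is all zeros. Choose a maximal family of disjoint pairs $\{\by,\by'\}\subseteq\ctX^n$ such that $T_\by=T_{\by'}$, $m(\by)=m(\by')$ and $d_H(\by,\by')>\alpha n$.

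By maximality, the unpaired sequences with a given type and message lie in one Hamming ball of radius $\alpha n$. There are therefore at most
\[
(n+1)^{|\ctX|}\,2^{n(R+h(\alpha)+\alpha\log|\ctX|)}
\]
unpaired sequences. By~\eqref{eq:alpha} and the asymptotic equipartition property, their total probability tends to zero.

When $f(\bX)$ belongs to a pair $\{\by,\by'\}$, the adversary produces $z_i=\{y_i,y_i'\}$ for all $i$. With the zero seed, the decoder has the same input, and so the same output, for both members of the pair. The two distortions then sum to at least $\alpha$. The two members are equally likely, and the zero seed has probability $2^{-b}$. This gives the bound.
\end{IEEEproof}

In the example of part (b), the choice $U=Y$ in~\eqref{eq:known} gives $R_r(0)\le\max_{q\in\Gamma}H(X|Z)\le1$. The hypothesis thus makes the rate $1.1$ achievable at distortion $\epsilon$ with a $b$-bit seed. For $\alpha=1/20$, the left side of~\eqref{eq:alpha} is less than $1.47$, while the right side is $\log3>1.58$. Hence $\epsilon\ge2^{-b}/40$, as claimed.

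\section{Proof of Theorem~\ref{thm:det}}\label{sec:det}
\noindent\emph{Part (a):}
Let $N(\bs)$ be the number of non-silent positions of $\bs$. Fix $0<\rho<1$ such that $W_{Y|X,J}(y|s)\le\rho$ for all $y$ and all $s\notin\cS_0$.

\begin{lemma}\label{lem:derand}
For every code $(\Psi,\phi)$ with a stochastic encoder, there is a deterministic encoder $\psi$ such that $\Psi(\psi(\by)|\by)>0$ for all $\by$, and for all $\bs\in\cS^n$,
\[
D_{\psi,\phi}(\bs)\le D_{\Psi,\phi}(\bs)+\sqrt{\rho^{N(\bs)}(n\ln|\cS|+1)/2}.
\]
\end{lemma}
\begin{IEEEproof}
Draw $\psi(\by)\sim\Psi(\cdot|\by)$ independently for each $\by$. Put $w(\by)=W^n_{Y|X,J}(\by|\bs)$. Then
\[
D_{\psi,\phi}(\bs)=\sum_\by w(\by)\,\bbE\big[d(\bx,\phi(\psi(\by),\bZ))\,\big|\,\bs,\bY=\by\big],
\]
where the expectation is over $\bZ$ only. This is a sum of independent terms in the intervals $[0,w(\by)]$, and its mean is $D_{\Psi,\phi}(\bs)$. Moreover, $\sum_\by w(\by)^2\le\max_\by w(\by)\le\rho^{N(\bs)}$. By Hoeffding's inequality, the stated bound fails for a given $\bs$ with probability at most $e^{-1}|\cS|^{-n}$. A union bound over $\bs$ completes the proof.
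\end{IEEEproof}

If the channel is not silenceable, some letter $x_0$ occurs in no silent state. Every $\bs\in\cS^{(n)}$ then has $N(\bs)\ge n(P_X(x_0)-\delta_0)$. So Lemma~\ref{lem:derand} makes the encoder deterministic, at the same rate and with an exponentially small increase in $D^{(n)}$. Hence $R_d=R_s$, and $R_s=R_r$ by Theorem~\ref{thm:seed}(a).

\medskip
\noindent\emph{Part (b):}
For each $x$, fix $j(x)$ such that $(x,j(x))$ is silent, and abbreviate $f(x,j(x))$ to $f(x)$. Call a position \emph{hidden} if $J=j(X)$ and \emph{exposed} otherwise. In each extension below, an exposed position has $Z=(X,Y)$, and these values of $Z$ are distinct from those used at hidden positions. Every source letter will have a reconstruction of zero distortion, so exposed positions can be decoded at no cost. There are three cases. The last two use the lower bound in Theorem~\ref{thm:single}, whose proof does not depend on this part.

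\emph{Case I: $f$ takes at least three values.}
Let $\cJ'=\ctX=f(\cX)$ and $d(x,\tx)=\mathbf 1\{\tx\ne f(x)\}$. At hidden positions let $Z=\{f(X),J'\}$. Lemma~\ref{lem:league} gives $R_d(0)\ge H(f(X))$. On the other hand, \eqref{eq:known} with $U=Y$ gives
\[
R_r(0)\le\max_{q\in\Gamma}H(Y|Z)=\max_{q\in\Gamma}H(f(X)|Z).
\]
Each value of $Z$ leaves at most two possibilities for $f(X)$, so $f(X)$ and $Z$ are never independent. As $\Gamma$ is compact, the maximum is strictly less than $H(f(X))$.

\emph{Case II: $f$ takes exactly two values.}
Since $|\cX|\ge3$, one value $a$ has at least two preimages. Let $x_1$ be one of them, and put $\alpha=\bbP(f(X)=a)\in(0,1)$ and $\tau=\alpha/P_X(x_1)>1$. Let $Z$ be constant at hidden positions, and let $\ctX=\{0,1\}$. Set
\[
d(x_1,1)=\frac1{P_X(x_1)},\qquad d(x,0)=\frac1{1-\alpha}\ \text{ if }f(x)\ne a,
\]
and $d=0$ otherwise. Consider the channel that maps $a$ to $1$ with probability $u$, and maps every other letter to $0$ with probability $v$. Let $I(u,v)$ be its mutual information when the input is $f(X)$.

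Generate $U$ from $Y$ by this channel, and output $U$ at hidden positions. For every $q\in\Gamma$ the distortion is at most $u+v$. Also $I(U;Y|Z)\le I(u,v)$, since exposed positions contribute nothing and mutual information is concave in the input law. By~\eqref{eq:known},
\begin{equation}\label{eq:II1}
R_r(1/2)\le\min\{I(u,v):u+v\le1/2\}.
\end{equation}
Now restrict the adversary to $J=j(X)$, which cannot increase $R_d$. Then $Y=f(X)$ and $Z$ is constant, so Theorem~\ref{thm:single} applies. In~\eqref{eq:d0}, it is best to put as much of the event $\{Y=a,\tX=1\}$ as possible on $x_1$. Thus $d_0=\min\{\tau u,1\}+v$, and
\begin{equation}\label{eq:II2}
R_d(1/2)\ge\min\{I(u,v):\tau u+v\le1/2\}.
\end{equation}

Let $(u,v)$ attain the minimum in~\eqref{eq:II2}. Suppose first that $(u,v)\ne(0,1/2)$. Then $u+v<1/2$ and $I(u,v)>0$. A small step towards $(1/2,1/2)$, where $I$ vanishes, stays feasible in~\eqref{eq:II1} and strictly lowers $I$ by convexity. If instead $(u,v)=(0,1/2)$, move to $(t,1/2-t)$. In the formula $I=H(U)-\alpha h(u)-(1-\alpha)h(v)$, the middle term has slope $-\infty$ at $t=0$ and the others have finite slopes. So $I$ again decreases strictly. Hence $R_r(1/2)<R_d(1/2)$.

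\emph{Case III: $f$ is constant.}
Identify three source letters with $\mathbb Z_3$, and let $\ctX=\mathbb Z_3$ and $\cJ'=\{1,-1\}$. For $x\in\mathbb Z_3$, put $d(x,\tx)=\mathbf 1\{\tx\ne x\}/P_X(x)$, and let $Z=\{X,X+J'\}$ at hidden positions. All other source letters have zero distortion and are revealed by $Z$. Guessing an element of the pair $Z$ by an independent fair bit $U$ gives distortion at most $3/2$. So $R_r(3/2)=0$ by~\eqref{eq:known}.

Restrict the adversary to $J=j(X)$ and give $Z$ to the encoder. Neither change increases $R_d$. Theorem~\ref{thm:single} now applies with $Z$ as the encoder's observation, and all states are silent. For small $|t|$, consider the strategies
\[
q_t(x,\pm1)=\tfrac12P_X(x)\pm t,\qquad x\in\mathbb Z_3.
\]
They all give $X$ the law $P_X$, and they all give $Z$ the same law $\mu$. We claim that $d_0(\mu,V)>3/2$ for every $V$. By concavity, it suffices to consider deterministic maps $\zeta$.

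Under $q_0$, each pair $z$ contributes $1/2$ to the distortion if $\zeta(z)\in z$, and $1$ otherwise. So we may assume that $\zeta$ selects an element of each of the three pairs. The distortion under $q_t$ is then
\[
\frac32+t\sum_{x\in\mathbb Z_3}\frac{\sigma_x}{P_X(x)},\qquad \sigma_x=\mathbf 1\{\zeta(\{x,x+1\})\ne x\}-\mathbf 1\{\zeta(\{x,x-1\})\ne x\}.
\]
If each letter is selected once, the $\sigma_x$ are equal and nonzero. Otherwise exactly one letter is selected once, and only its $\sigma_x$ is nonzero. In both cases the sum is nonzero, so a suitable sign of $t$ proves the claim. Hence $R_d(3/2)=\infty$.

\section{Proof of Theorem~\ref{thm:single}}\label{sec:single}
\subsection{Achievability}
Suppose that $R=\sup_\mu F(\mu,D)$ is finite, and fix $\eta>0$. For each $\mu\in\cA$, fix a minimizer $(\lambda_t^\mu,V_t^\mu)_{t\le L}$. We build a code with a stochastic encoder and then apply Lemma~\ref{lem:derand}. All $o(1)$ terms are uniform in the sequences involved.

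\emph{Code construction:}
Consider a joint type $T$ on $\cY\times\ctX$ with $I_T(Y;\tX|Z)\le R+\eta$, and a sequence $\bz$ of type $[T]_Z$. Draw $\lceil2^{n(R+2\eta)}\rceil$ codewords independently and uniformly from the sequences $\btx$ with $T_{\bz,\btx}=[T]_{Z,\tX}$. Do this for every such pair $(T,\bz)$.

Let $\by$ have type $[T]_Y$ and satisfy $g(\by)=\bz$. Say that a codeword \emph{matches} $\by$ if their joint type is $T$. Each codeword matches with probability at least $(n+1)^{-L}2^{-n(R+\eta)}$. By the Chernoff bound, there are at least $n^2$ matches except with doubly exponentially small probability.

Given which codewords match, they are independent and uniform on $\{\btx:T_{\by,\btx}=T\}$. Their $i$th letters therefore have law $T(\cdot|y_i)$. By Hoeffding's inequality, given at least $n^2$ matches and for any fixed $\bx$, the average of $d(\bx,\cdot)$ over the matches is at most
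\begin{equation}\label{eq:match}
\frac1n\sum_i\sum_{\tx}T(\tx|y_i)\,d(x_i,\tx)+n^{-1/4},
\end{equation}
except with probability $e^{-2n^{3/2}}$. There are only exponentially many triples $(T,\bx,\by)$. So for large $n$ we can fix codebooks for which matches exist and this bound holds for all triples.

\emph{Encoder and decoder operations:}
\begin{itemize}
\item Put $\gamma_n=|\cX|\delta_0+2/\sqrt n$. If $T_\by$ is within $\gamma_n$ of $\cA_0$, let $\mu$ be a nearest point of $\cA_0$. Otherwise let $\mu$ be a nearest point of $\cA$.
\item The encoder draws $t\sim\lambda^\mu$, and rounds $T_\by V_t^\mu$ to a joint type $T$ with $[T]_Y=T_\by$ and $\|T-T_\by V_t^\mu\|\le L/n$.
\item If $I_T(Y;\tX|Z)\le R+\eta$, it sends $T$ and the index of a uniformly chosen match in the codebook for $(T,g(\by))$. The decoder knows $\bz=g(\by)$ and outputs this codeword. Otherwise the encoder sends a default message.
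\end{itemize}
The rate is $R+2\eta+o(1)$. By uniform continuity of mutual information, the default message is not used for large $n$ when $\|T_\by-\mu\|=o(1)$.

\emph{Maximum distortion analysis:}
Fix $\bs\in\cS^{(n)}$. Its type is within $|\cX|\delta_0$ of $\Gamma$. By Lemma~\ref{lem:type}, with probability $1-o(1)$ we have $\|T_{\bs,\bY}-T_\bs W_{Y|X,J}\|\le n^{-1/4}$. On this event $\|T_\bY-\mu\|=o(1)$, and Lemma~\ref{lem:hoff} gives $q\in\Gamma(\mu)$ with $\|q-T_\bs\|=o(1)$. By~\eqref{eq:match}, the expected distortion given such a $\bY$ is at most
\[
d_1\Big(\mu,\sum_t\lambda^\mu_tV^\mu_t\Big)+o(1)\le D+o(1).
\]
So the stochastic code has $D^{(n)}\le D+o(1)$. Let $\psi$ be the deterministic encoder from Lemma~\ref{lem:derand}. It satisfies $D(\bs)\le D+o(1)$ whenever $N(\bs)\ge\sqrt n$.

Now let $N(\bs)<\sqrt n$. For large $n$, every source letter occurs in a silent state of $\bs$. Form $\bs'$ by replacing each non-silent state by a silent state with the same source letter. Every possible output $\by$ differs from $f(\bs')$ in fewer than $\sqrt n$ positions. So $T_\by$ is within $\gamma_n$ of $\cA_0$, and the encoder chooses $\mu\in\cA_0$.

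The message $\psi(\by)$ is one that the stochastic encoder could send. It therefore describes a match $\btx$ for some $t$. The type $T_{\bs',\btx}$ satisfies the linear constraints defining $d_0(\mu,V_t^\mu)$ up to $o(1)$. These constraints are feasible, so by Lemma~\ref{lem:hoff} this type is within $o(1)$ of an exact solution. Hence
\[
d(\bx,\btx)\le d_0(\mu,V^\mu_t)+o(1)\le D+o(1).
\]
Thus $R+3\eta$ is achievable by deterministic codes for every $\eta>0$.

\subsection{The proof of the lower bound}
Let $R$ be achievable by deterministic codes, and fix $\mu\in\cA$ and $\eta>0$. For large $n$, take an $(n,R)$ code with $D^{(n)}\le D+\eta$. Write $\btx(\by)=\phi(\psi(\by),g(\by))$ and $V_\by=T_{\btx(\by)|\by}$, and let $\bY\sim\mu^n$.

We first bound the mutual information. A sequence $\by$ with $T_{\by,\btx(\by)}=T$ is specified by $\bz$, the message, and its index in a conditional type class. There are thus at most $2^{n(H_T(Z)+R+H_T(Y|\tX,Z))}$ such sequences. Each has probability at most $2^{-nH_T(Y)}$. So the joint type equals $T$ with probability at most $2^{-n(I_T(Y;\tX|Z)-R)}$.

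Let $E$ be the set of $\by$ with $\mu^n(\by)>0$ and $\|T_\by-\mu\|\le\delta_0/2$ whose joint type with $\btx(\by)$ has $I(Y;\tX|Z)\le R+\eta$. The last estimate and Lemma~\ref{lem:type} give $\mu^n(E)\to1$. For $\by\in E$ we have $\|T_{\by,\btx(\by)}-\mu V_\by\|\le\delta_0/2$. So for large $n$,
\begin{equation}\label{eq:c1}
I_{\mu V_\by}(Y;\tX|Z)\le R+2\eta.
\end{equation}

Next we show that, for $\by\in E$ and large $n$,
\begin{equation}\label{eq:c2}
d_0(\mu,V_\by)\le D+2\eta.
\end{equation}
This is trivial unless $\mu\in\cA_0$. In that case, let $\nu$ attain the maximum in~\eqref{eq:d0}, and write $\btx=\btx(\by)$. Draw the states $S_i$ independently from the conditional law of $S$ under $\nu$, given $f(S)=y_i$ and $\tX=\tx_i$. The mean of $T_{\bS,\btx}$ is within $\delta_0/2$ of $\nu$. Since $n\delta_0^2\to\infty$, Lemma~\ref{lem:type} gives a realization $\bs$ with $\|T_{\bs,\btx}-\nu\|\le\delta_0$. This $\bs$ lies in $\cS^{(n)}$ and produces $\by$ with probability one. Therefore
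\[
d_0(\mu,V_\by)-\delta_0\le d(\bx,\btx)=D(\bs)\le D+\eta,
\]
which proves~\eqref{eq:c2}.

Finally, let $\bar V=\bbE[V_\bY\,|\,\bY\in E]$. For any $q\in\Gamma(\mu)$, i.i.d.\ states with law $q$ give $\bY\sim\mu^n$. The resulting expected distortion is at most $D+\eta+o(1)$, and it equals
\[
\sum_{y,\tx}\bbE\big[T_{\bY,\btx(\bY)}(y,\tx)\big]\;\bbE_{qW}[d(X,\tx)\,|\,Y=y].
\]
The expected joint type here is within $o(1)$ of $\mu\bar V$. Hence $d_1(\mu,\bar V)\le D+2\eta$ for large $n$.

By Carath\'eodory's theorem, $\bar V$ is a convex combination of $L$ channels that satisfy~\eqref{eq:c1} and~\eqref{eq:c2}. Thus $F(\mu,D+2\eta)\le R+2\eta$. For fixed $\mu$, the minimization defining $F$ involves continuous functions on a compact set. Letting $\eta\to0$ gives $F(\mu,D)\le R$, and the proof is complete.

\section{Conclusion}\label{sec:concl}
For every finite-alphabet AVRS, a private seed of $O(\log(1/\epsilon))$ bits comes within $\epsilon$ of the performance of unlimited shared randomness, and this order cannot be improved in general. The seed can be removed altogether when the encoder's channel is not silenceable. When the side information is a function of the encoder's observation, the optimal deterministic rate under the maximum distortion criterion has a single-letter formula.

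Several questions remain. The worst-case coefficient of $\log(1/\epsilon)$ lies between $1$ and $7$, and we have not determined it. Theorem~\ref{thm:det}(b) does not cover binary sources. We have no formula for $R_d$ for silenceable channels with general side information; Remark~\ref{rem:graph} identifies an obstacle. Our results also leave unchanged the single-letter bounds on $R_r$ in~\cite{bdp,bdjp}.

\appendices
\section{Proof of Lemma~\ref{lem:exp}}
Let $C_H$ be a constant that works in Lemma~\ref{lem:hoff} for both of the linear maps $q\mapsto([q]_X,\mu_q)$ and $q\mapsto([q]_X,p_q)$. Put $C_1=5C_H+8$. A Hamming ball of radius $un$ in $\cZ^n$, with $0<u\le1$, has at most $\exp\{nu\ln(e|\cZ|/u)\}$ points. We can therefore choose $c>0$ so small that, for all $\beta\le1/2$ and all $n$,
\begin{equation}\label{eq:list}
C_1\delta\le1,\qquad \delta\le\beta^2/2,\qquad |\cL|\le e^{n\beta^3/4}.
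\end{equation}
Assume $\sqrt n\le\delta n$. Below, $C$ denotes constants that depend only on the AVRS. We discard five events, each of probability at most $e^{-n\delta^2/2}$ times a number independent of $n$ and $r$.

\emph{Step 1: the observations are typical.}
By Lemma~\ref{lem:type}, except with probability $2^{|\cY||\cZ|}e^{-n\delta^2/2}$,
\begin{equation}\label{eq:s1}
\|T_{\bY,\bZ}-p_r\|\le\delta.
\end{equation}
The distribution $P_Xr_{J|X}$ lies in $\Gamma$ and is within $\delta$ of $r$. So $\mu_r$ is within $2\delta$ of $\cA^*$. Whenever $\|T_\bY-\mu_r\|\le\delta$, the encoder's choice $\mu$ therefore satisfies $\|\mu-T_\bY\|\le3\delta$ and $\|\mu-\mu_r\|\le4\delta$.

\emph{Step 2: the encoder changes few letters.}
Apply Lemma~\ref{lem:blow} with $P=\mu_r^n$, $P'=\mu^n$ and $t=\delta$, for each $\mu\in\cA^*$ within $4\delta$ of $\mu_r$. Except with probability $|\cA^*|e^{-2n\delta^2}$, all these $\mu$ satisfy $d_H(\bY,\cB_\mu)\le4\delta n$. In particular, under~\eqref{eq:s1}, the encoder's sequence $\by'$ is within distance $4\delta n$ of $\bY$.

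\emph{Step 3: the list contains a good candidate.}
Condition on $\bY=\by$, where $\|T_\by-\mu_r\|\le\delta$ and $d_H(\by,\by')\le4\delta n$. By Lemma~\ref{lem:hoff}, some point of $\Gamma(\mu)$ is within $5C_H\delta$ of $r$. So there is $q\in\Gamma^*(\mu)$ with $\|q-r\|\le(5C_H+1)\delta$.

The conditional law of $\bZ$ is $\prod_ip_r(\cdot|y_i)$. We compare it with $\prod_ip_q(\cdot|y'_i)$. Using~\eqref{eq:cond} and $\|p_r-p_q\|\le\|r-q\|$,
\begin{align*}
\frac12\sum_i\|p_r(\cdot|y_i)-p_q(\cdot|y'_i)\|
&\le d_H(\by,\by')+\frac n2\sum_aT_\by(a)\,\|p_r(\cdot|a)-p_q(\cdot|a)\|\\
&\le4\delta n+\delta n+n\|p_r-p_q\|\\
&\le(5C_H+6)\delta n.
\end{align*}
Since $\by'\in\cB_\mu$, Lemma~\ref{lem:blow} applies to the set $\{\bz':(\by',\bz')\in\cG_q\}$. Except with probability $e^{-2n\delta^2}$, this set contains some $\bz'$ with $d_H(\bZ,\bz')\le C_1\delta n$. Then $\btx^*=\phi(m,\bz')$ belongs to $\cL$. Changing one position changes a type by at most $2/n$, so
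\begin{equation}\label{eq:s3}
\|T_{\by,\bZ,\btx^*}-M_{p_q}\|\le\delta+2(4+C_1)\delta.
\end{equation}

\emph{Step 4: the sample identifies a good candidate.}
The list is a function of $(\bY,\bZ)$, and the sample is independent of this pair. By Lemma~\ref{lem:type} and~\eqref{eq:list}, except with probability
\[
2^{|\cY||\cZ||\ctX|}\,e^{n\beta^3/4}\,e^{-\ell\beta^2/2}\le2^{|\cY||\cZ||\ctX|}\,e^{-n\beta^3/4},
\]
every $\btx\in\cL$ satisfies $\|\hat T(\btx)-T_{\bY,\bZ,\btx}\|\le\beta$. The decoder's output does at least as well as $\btx^*$ on the sample. So by~\eqref{eq:s3}, there is $q'\in\Gamma^*$ such that
\begin{equation}\label{eq:s4}
\|T_{\bY,\bZ,\btX}-M_{p_{q'}}\|\le C\beta.
\end{equation}

\emph{Step 5: the distortion is small.}
Given $(\bY,\bZ,\Lambda)$, the output $\btX$ is fixed, and the letters $X_i$ are independent with laws $rW(\cdot|Y_i,Z_i)$. By Hoeffding's inequality, except with probability $e^{-2n\beta^2}$,
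\begin{equation}\label{eq:s5}
d(\bX,\btX)\le\langle T_{\bY,\bZ,\btX},e_r\rangle+\beta.
\end{equation}

It remains to combine these estimates. Taking $(Y,Z)$-marginals in~\eqref{eq:s4} and using~\eqref{eq:s1} gives $\|p_{q'}-p_r\|\le C\beta$. By Lemma~\ref{lem:hoff}, there is $q''\in\Gamma$ with $p_{q''}=p_{q'}$ and $\|q''-r\|\le C\beta$. The $(Y,Z)$-marginal of $M_{p_{q''}}$ is $p_{q''}$, so~\eqref{eq:cond} gives
\[
\big|\langle M_{p_{q''}},e_r-e_{q''}\rangle\big|\le2\|q''W-rW\|=2\|q''-r\|\le C\beta.
\]
Together with~\eqref{eq:s5}, \eqref{eq:s4} and~\eqref{eq:base}, this yields
\[
d(\bX,\btX)\le\langle M_{p_{q''}},e_{q''}\rangle+C\beta\le D+C_2\beta,
\]
where $C_2$ depends only on the AVRS. By~\eqref{eq:list}, all five exponents above are at least $\delta^2/2$. The lemma follows.

\end{document}
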